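# Change-point estimation from indirect observations: critical amplitudes and the transition zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of a singularity of small amplitude from indirect observations in white noise, in the presence of an unknown Sobolev nuisance. The minimax risk has two phase transitions in the amplitude, and we compute both critical amplitudes with exact constants. Below the first, no estimator improves on a random guess. Between the two, the risk is a power of the noise level, and we determine its exponent. Above the second, the local two-point lower bound is attained without logarithmic loss. We also find the exact minimax constant for the amplitude itself, and we characterize when the optimal exponents can be attained without knowing the amplitude.

## 1 Introduction

Three questions about weak singularities lie behind this work. Suppose that
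$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$
where $f$ is periodic and $f^{(\alpha)}$ is smooth except for a jump of size $a$ at $\theta$. More generally, $f$ may be a blurred version of a function with such a jump.

**Problem 1.** [*The smallest jump that can be located.*] At what value of $|a|$ does consistent estimation of $\theta$ become possible?

**Problem 2.** [*Accuracy above the threshold.*] What is the minimax risk beyond this value, and from what amplitude on does the usual rate hold?

**Problem 3.** [*Unknown amplitude.*] How well can $|a|$ be estimated, and does ignorance of $a$ make $\theta$ harder to estimate?

Rates for a jump of fixed size were obtained by Korostelev (1987) for direct observations. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) treated indirect observations. The closest work is Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a), cited below as GJTZ, where the amplitude may tend to zero. GJTZ find the consistency threshold and the risk for $|a|$ up to constant factors. For ill-posedness $\beta>3/2$ they obtain the optimal rate for $\theta$ when $|a|$ exceeds the threshold by a power of $\ln\varepsilon^{-1}$. For $\beta\le3/2$ their bounds differ by a logarithmic factor. Their companion paper (2008b) studies adaptive rates under unknown smoothness.

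Without a nuisance, Problems 1 and 2 describe the threshold effect in delay estimation; see Wozencraft and Jacobs (1965, Chapter 8) and Merhav (2011). Gross errors are then governed by the reliability function of orthogonal signals (Gallager 1968, Chapter 8). Exact constants of a related kind occur in sup-norm estimation and testing (Korostelev 1993; Lepski and Tsybakov 2000).

This paper answers Problems 1–3 in the model of GJTZ. The main result is Theorem 4. It shows that a nuisance creates a second source of gross errors: it can spend half of its energy flattening the true jump and half imitating a jump elsewhere. The two sources call for different linear filters, and we show that the minimum of two centred filters is optimal against both. To our knowledge, neither the critical amplitudes nor the risk between them were previously known.

Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs, with two auxiliary lemmas proved in the Appendix.

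## 2 Sequence space formulation

We observe
$$y_k=ae^{2\pi ik\theta}+g_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots,\tag{1}$$
where all $\Re\xi_k,\Im\xi_k$ are independent $\mathcal N(0,1)$ variables. The nuisance $g$ lies in
$$G_s(L)=\Big\{g:\ \|g\|_s^2\equiv\sum_k k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2 .$$
GJTZ (Section 2) reduce derivative change-points, change-points under convolution and delay estimation to (1). The numbers $s,L$ and the sequence $\sigma_k>0$ are known and fixed. Their condition is in force throughout.

**Assumption (A).** $\underline\sigma k^\beta\le\sigma_k\le\bar\sigma k^\beta$ for all $k$, where $\beta>1/2$ and $\underline\sigma>0$.

For explicit constants and exponents we also use the following condition.

**Assumption (B).** $k^{-\beta}\sigma_k\to\sigma$ as $k\to\infty$.

Put
$$\gamma=\frac{2\beta-1}{2s+1},\qquad e(t)=(e^{2\pi ikt})_{k\ge1},\qquad \langle f,f'\rangle=\Re\sum_k\frac{f_k\overline{f'_k}}{\varepsilon^2\sigma_k^2},\qquad \|f\|^2=\langle f,f\rangle .$$
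Sequences are multiplied coordinatewise. The law of $y$ with mean $f$ has density $\exp(\langle y,f\rangle-\|f\|^2/2)$ with respect to the pure noise law $\mathbb P_0$.

## 3 Main results

### 3.1 Preliminaries

**Risks.** Since (1) determines $\theta$ only modulo 1, $|t-\theta|$ denotes distance on $\mathbb R/\mathbb Z$. Let
$$R_\theta[\hat\theta;a]=\sup_{\theta,g}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2},\qquad R^*_\theta(a)=\inf_{\hat\theta}R_\theta[\hat\theta;a],$$
$$R_a^*=\inf_{\hat a}\sup_{a,\theta,g}\big(\mathbb E(\hat a-|a|)^2\big)^{1/2}.$$
Randomized estimators are allowed, but only Theorem 2 uses one. All statements concern $\varepsilon\to0$, and $\Phi$ is the standard normal distribution function.

**Scales.** Define
$$N=\Big\lfloor\Big(\frac{L}{\varepsilon\sqrt{\ln(L/\varepsilon)}}\Big)^{\frac1{\beta+s}}\Big\rfloor,\quad n=\Big\lceil\Big(\frac L\varepsilon\Big)^{\frac1{\beta+s}}\Big\rceil,\quad \Lambda=\ln N,\quad \tau=\sqrt{2\Lambda},\quad h=\frac\Lambda N .$$
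Let $K=\Lambda^{6/\min(1,\,2s+1,\,2\beta-1)}$ and $M=\lceil K^2N\rceil$, and let $\Gamma$ be the grid $\{j/M:0\le j<M\}$.

**The first critical amplitude.** The signal strength that survives a nuisance of radius $\ell$ is
$$d(a,\ell)=\min_{\|g\|_s\le\ell}\|ae(0)+g\|,\qquad \mu(a)=d(|a|,L).$$
The function $\mu$ is convex and vanishes only at $0$, so $\mu(a)/a$ is nondecreasing for $a>0$. Define $a_*>0$ by
$$\mu(a_*)=\tau .$$
Under (B), with $q=1/(1+\gamma)=(2s+1)/(2\beta+2s)$, Lemma 1 below gives
$$a_*^2\sim\frac{(2\beta+2s)\sin\pi q}{\pi}\left(\frac{(2\beta+2s)L^2}{2\beta-1}\right)^{1-q}\left(\frac{4\sigma^2\varepsilon^2\ln\varepsilon^{-1}}{2s+1}\right)^{q}.\tag{2}$$

**Contrast functions.** The *filter tuned to* $(a,\ell)\in(0,\infty)^2$ is
$$p_k=\frac{\lambda k^{2s}\sigma_k^2}{1+\lambda k^{2s}\sigma_k^2},\qquad\text{where }\lambda>0\text{ solves }\ a^2\sum_kk^{2s}(1-p_k)^2=\ell^2 .$$
Its contrast is $T(t)=\langle y,\psi(t)\rangle$, where $\psi(t)=p\,e(t)/\|p\|$. This is the usual separating functional for convex Gaussian hypotheses (Donoho 1994; Goldenshluger, Juditsky and Nemirovski 2015). We write $T_*$ for the contrast tuned to $(a_*,L)$.

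We also use a high-frequency contrast, in the spirit of Neumann (1997):
$$V(t)=\frac{\sum_{k>n}k^{-2\beta}\,\Re(y_ke^{-2\pi ikt})}{\sum_{k>n}k^{-2\beta}} .$$
It has continuous paths because $\beta>1/2$.

### 3.2 Jump amplitude estimation

Let $\widehat{\mathcal C}$ be the union of the closed arcs of length $1/M$ centred at those $t\in\Gamma$ for which $|T_*(t)|\ge\tau+\Lambda^{-1/4}$. Put
$$\widehat V=\max_{t\in\widehat{\mathcal C}}|V(t)|,\qquad \hat a=\max(\widehat V,\ a_*/2),$$
with $\widehat V=0$ if $\widehat{\mathcal C}$ is empty.

**Theorem 1.** *Under (A), $R_a^*=(\tfrac12+o(1))\,a_*$, and $\hat a$ attains this value.*

This gives the exact constant in Theorems 1 and 2 of GJTZ.

### 3.3 Change-point estimation

**The first transition.** Let $\hat\theta_0$ maximize $|V|$ on $\widehat{\mathcal C}$ if $\widehat V\ge a_*/2$. Otherwise let it be an independent uniform point of the circle.

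**Theorem 2.** *Under (A), uniformly in $a\ne0$,*
$$R_\theta^*(a)^2=\tfrac1{12}\,\Phi\big(\tau-\mu(a)\big)+o(1),$$
*and $\hat\theta_0$ attains this value. In particular, for every $\eta>0$, the risk tends to $1/\sqrt{12}$ if $|a|\le(1-\eta)a_*$ and to $0$ if $|a|\ge(1+\eta)a_*$.*

**Estimator construction.** Given a pilot estimator $\tilde\theta$, define its *refinement* $\hat\theta$ in two steps. The constant $C_1$ is fixed in Proposition 1.

1. If $\max_\Gamma|T_*|\ge C_1\tau$, let $\hat t$ be a maximizer. Otherwise let $\hat t=\tilde\theta$.
2. Let $\hat\theta$ maximize $|V(t)|$ over $|t-\hat t|\le h$.

For $|a|\ge a_*$ put
$$r(a)=\begin{cases}|a|^{-1}L^{\frac{2\beta-3}{2\beta+2s}}\,\varepsilon^{\frac{2s+3}{2\beta+2s}},&\beta>3/2,\\[2pt] \varepsilon|a|^{-1}\big[\ln\big(|a|/(\varepsilon n)\big)\big]^{-1/2},&\beta=3/2,\\[2pt](\varepsilon/|a|)^{2/(2\beta-1)},&\beta<3/2.\end{cases}$$

**Theorem 3.** *Under (A), $R^*_\theta(a)\ge c\,r(a)$ for all $|a|\ge a_*$. There is a constant $C_0$ such that the refinement of any pilot has $R_\theta[\hat\theta;a]\le C\,r(a)$ for all $|a|\ge C_0a_*$.*

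**The transition zone.** It remains to treat $a_*<|a|<C_0a_*$. Put $z(a)=(|a|/a_*)^{2+2\gamma}$. For $z\ge1$ let
$$E_0(z)=\min_{\substack{x,v\ge0\\x+v\ge\sqrt z}}\big[x^2+(v^2-1)_+\big]=\begin{cases}(\sqrt z-1)^2,&z\le4,\\ z/2-1,&z\ge4,\end{cases}\tag{3}$$
$$E(z)=\min\{E_0(z),\ 2^{-\gamma-1}z\}.$$
The increasing function $E$ equals $2$ at $z_{**}=\max(6,2^{\gamma+2})$. The second critical amplitude is
$$a_{**}=\max(6,\,2^{\gamma+2})^{1/(2+2\gamma)}\,a_* .$$

Suppose a lower bound $a_0$ for $|a|$ is given. Let $T_1,T_2$ be the contrasts tuned to $(a_0,L)$ and $(a_0,\sqrt2L)$, and let $m_j=\min_{g\in G_s(L)}\langle a_0e(0)+g,\psi_j(0)\rangle$. Our pilot is
$$\tilde\theta\in\arg\max_{t\in\Gamma}\ \max_{\varsigma=\pm1}\ \min_{j=1,2}\ \{\varsigma T_j(t)-m_j\}.\tag{4}$$

**Theorem 4.** *Assume (B). Fix $z_0>1$ and let $a_0=z_0^{1/(2+2\gamma)}a_*$. Let $\hat\theta$ be the refinement of (4).*

*(i) If $a_0\le a_{**}$, then both $R^*_\theta(a_0)$ and $\sup_{|a|\ge a_0}R_\theta[\hat\theta;a]$ equal*
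$$N^{-E(z_0)/2+o(1)}=\varepsilon^{E(z_0)/(2\beta+2s)+o(1)} .$$

*(ii) If $a_0>a_{**}$, then $R^*_\theta(a)\asymp R_\theta[\hat\theta;a]\asymp r(a)$, uniformly in $|a|\ge a_0$.*

**Unknown amplitude.** The next theorem decides when the tuning parameter $a_0$ can be dropped.

**Theorem 5.** *Assume (B).*

*(i) If $\beta\le s+1$, one estimator, depending on neither $a$ nor $a_0$, satisfies the conclusions of Theorem 4 for every $z_0>1$.*

*(ii) If $\beta>s+1$, no estimator satisfies $R_\theta[\hat\theta;a_0]\le N^{-E(z_0)/2+o(1)}$ for every $z_0\in(1,z_{**})$.*

**Remarks:**

1. When $|a|\asymp a_*$ we have $r(a)=N^{-1+o(1)}$. Hence the rate $r(a)$ holds for $|a|\ge(1+\eta)a_{**}$ and fails by a power of $\varepsilon$ for $a_*\le|a|\le(1-\eta)a_{**}$. Theorem 3 of GJTZ requires $|a|/a_*\ge c(\ln\varepsilon^{-1})^{(2\beta-1)/(4\beta+4s)}$. Theorem 4 replaces this with a condition that is sharp including its constant.

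2. For $\beta\le3/2$, Theorem 3 above also closes the logarithmic gap in Theorem 4 of GJTZ, uniformly in the amplitude.

3. The function $E_0$ and the number $6$ are classical for orthogonal signals (Merhav 2011, Section 2). The branch $2^{-\gamma-1}z$ is caused by the nuisance. It determines $a_{**}$ when $2^\gamma>3/2$.

4. For $a_*<|a|\le a_{**}$ we determine the exponent of the risk, but not its subpolynomial factor.

### 3.4 Application to derivative change-points

In the model of the Introduction, let $f^{(\alpha)}$ be a saw-tooth with jump $a$ plus a periodic function $f_0$ with $\|f_0^{(m)}\|_{L_2}\le Q$. The real and imaginary parts of a Fourier coefficient of white noise have variance $1/2$. Thus (1) and (B) hold with
$$\beta=\alpha+1,\qquad s=m-1,\qquad \sigma=(2\pi)^{\alpha+1}/\sqrt2,\qquad L=(2\pi)^{1-m}Q/\sqrt2 .$$

For a directly observed jump with $m=1$, we get $a_*^4\sim32\,Q^2\varepsilon^2\ln\varepsilon^{-1}$ and $z=(a/a_*)^4$. The minimax risk is as follows.

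| $z<1$ | $1<z\le4$ | $4\le z\le8$ | $z>8$ |
|---|---|---|---|
| $1/\sqrt{12}+o(1)$ | $\varepsilon^{(\sqrt z-1)^2/2+o(1)}$ | $\varepsilon^{z/8+o(1)}$ | $\asymp\varepsilon^2/a^2$ |

For a kink with $m=1$, the rate $\varepsilon^{3/4}/|a|$ sets in at $a_{**}=2^{5/8}a_*$. In general, all exponents can be attained without knowing $a$ if and only if $m\ge\alpha+1$.

## 4 Proofs of main results

Dividing (1) by $L$, we may take $L=1$. The constants $c,C$ do not depend on $\varepsilon,a,\theta,g$. Put $\varphi=N^{-s-1/2}$, so that $\varphi N^{1/2-\beta}/\varepsilon\asymp\tau$. Let $t_\theta$ be a point of $\Gamma$ nearest to $\theta$.

### 4.1 Preliminary results

To each filter attach three probability sequences,
$$w^{(1)}_k\propto p_k\sigma_k^{-2},\qquad w_k^{(2)}\propto p_k^2\sigma_k^{-2},\qquad w_k^{(3)}\propto k^{2s}(1-p_k)^2,$$
and let $\varrho_j(t)=\sum_kw^{(j)}_k\cos2\pi kt$. For the filter tuned to $(a',\ell')$ put
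$$A=\langle e(0),\psi(0)\rangle,\qquad b=\frac{\lambda\ell'}{a'\varepsilon^2\|p\|},\qquad u_g(t)=\Re\sum_kk^sg_k\sqrt{w_k^{(3)}}\,e^{-2\pi ikt}.$$
Then $|u_g|\le\|g\|_s$. The identity $p_k\sigma_k^{-2}=\lambda k^{2s}(1-p_k)$ gives $\langle g,\psi(t)\rangle=b\,u_g(t)$. Therefore
$$T(t)=aA\,\varrho_1(t-\theta)+b\,u_g(t)+X(t),\tag{5}$$
where $X$ is a centred stationary Gaussian process with covariance $\varrho_2$.

**Lemma 1.** *(i) $aA-\ell b\le d(a,\ell)$ for all $a,\ell>0$. At $(a',\ell')$ both sides equal $a'\|p\|$.*

*(ii) $a_*\asymp\varphi$. If $a'\asymp\varphi$ and $\ell'\asymp1$, then $\varphi A\asymp b\asymp d(a',\ell')\asymp\tau$, and*
$$w_k^{(j)}\le CN^{-1}\min\{(k/N)^{2s},(k/N)^{-2\beta}\}\ \text{ for all }k,\qquad w_k^{(j)}\ge c/N\ \text{ for }N<k\le2N.\tag{6}$$

*(iii) Under (B), formula (2) holds, and $d(xa_*,\ell)/\tau\to x^{1+\gamma}\ell^{-\gamma}$ locally uniformly in $x,\ell>0$.*

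*Proof.* (i) If $\|g\|_s\le\ell$, then $\|ae(0)+g\|\ge\langle ae(0)+g,\psi(0)\rangle\ge aA-\ell b$. At $(a',\ell')$, both inequalities are equalities for $g=-a'(1-p)$.

(ii) Write $\lambda=\nu^{-2\beta-2s}$. Then $p_k\asymp\min\{1,(k/\nu)^{2\beta+2s}\}$ and $1-p_k\asymp\min\{1,(\nu/k)^{2\beta+2s}\}$. For $\nu\ge1$,
$$\sum k^{2s}(1-p_k)^2\asymp\nu^{2s+1},\qquad \sum p_k\sigma_k^{-2}\asymp\sum p_k^2\sigma_k^{-2}\asymp\nu^{1-2\beta}.$$
So for small $a'/\ell'$ we have $\nu\asymp(\ell'/a')^{2/(2s+1)}$ and $d(a',\ell')\asymp\tau(a'/\varphi)^{1+\gamma}\ell'^{-\gamma}$. This gives $a_*\asymp\varphi$. The other claims follow from $\nu\asymp N$.

(iii) Put $m=2\beta+2s$ and $J=\pi/(m\sin\pi q)$, and now write $\lambda\sigma^2=\nu^{-m}$. Dominated convergence and the beta integral give
$$\nu^{-2s-1}\sum k^{2s}(1-p_k)^2\to\int_0^\infty\frac{x^{2s}\,dx}{(1+x^m)^2}=(1-q)J,$$
$$\sigma^2\nu^{2\beta-1}\sum p_k^2\sigma_k^{-2}\to\int_0^\infty\frac{x^{m+2s}\,dx}{(1+x^m)^2}=qJ .$$
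Eliminating $\nu$, we find that as $a/\ell\to0$,
$$d(a,\ell)^2\sim q(1-q)^\gamma J^{1+\gamma}a^{2+2\gamma}\ell^{-2\gamma}(\sigma\varepsilon)^{-2}.$$
Since $\tau^2\sim(4/m)\ln\varepsilon^{-1}$, both claims follow. ∎

From now on every filter is tuned to some $a'\asymp\varphi$ and $\ell'\asymp1$.

**Lemma 2.** *(i) $\sum_kw^{(j)}_k|1-e^{2\pi ikt}|\le C\Lambda^{-6}$ for $|t|\le1/M$, and $|\varrho_1(t)|\le1-c$ for $|t|\ge h$.*

*(ii) At most $\Lambda^C$ points $t\in\Gamma$ have $|\varrho_2(t)|>\Lambda^{-2}$. If $|a|\le\Lambda\varphi$, the nonrandom set $H=\{t\in\Gamma:|\mathbb ET(t)|>1/\Lambda\}$ has at most $\Lambda^C$ points.*

*(iii) Assume (B), and let $w,w'$ be two weight sequences of the same or of different filters. Then $\sum_k\sqrt{w_kw'_k}\,e^{2\pi ikt}\to0$ uniformly in $|t|\ge h/4$.*

*Proof.* By (6), the weights outside the band $[N/K,KN]$ sum to at most $C\Lambda^{-6}$, and each weight inside it is at most $CK/N$. Also, any sum of $e^{2\pi ikt}$ over consecutive $k$ has modulus at most $1/(2|t|)$.

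(i) For $|t|\le1/M$ and $k$ in the band, $|1-e^{2\pi ikt}|\le2\pi/K$. This gives the first claim. For the second, subtract $c/N$ from each weight with $N<k\le2N$. The remaining mass is $1-c$, and the subtracted part contributes $O(1/\Lambda)$.

(ii) By (5) and the Cauchy–Schwarz inequality, frequencies outside the band contribute $O(\Lambda^{-5/2})$ to $\mathbb ET(t)$. They contribute $O(\Lambda^{-6})$ to $\varrho_2(t)$. In both cases the rest is the real part of a trigonometric polynomial $P$ whose squared coefficients sum to at most $\Lambda^C/N$. Its frequencies are distinct modulo $M$, so Parseval's identity gives $\sum_{t\in\Gamma}|P(t)|^2\le M\Lambda^C/N$. Chebyshev's inequality gives the claim.

(iii) Fix a large $R$. Frequencies outside $[N/R,RN]$ contribute $O(R^{-c})$. Cut this interval into $O(R^3)$ blocks of length $N/R^2$. By (B), on each block $\sqrt{w_kw_k'}$ is a constant of size $O(R/N)$ times $1+O(1/R)+o(1)$. The exponential sum over a block is $O(N/\Lambda)$. The total is therefore $O(R^{-c}+R^{-1})+o(1)$, and $R$ is arbitrary. ∎

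We record two consequences of (iii). Assume (B) and fix finitely many filters, indexed by $j$. Put
$$\bar X(t)=\max_j|X_j(t)|/\tau,\qquad \bar u_g(t)=\max_j|u_{g,j}(t)|,\qquad \Gamma'=\{t\in\Gamma:|t-t_\theta|\ge h/2\}.$$
Each $u_{g,j}(t)$ is the real scalar product of $(k^sg_k)$ with a unit vector, and these vectors are nearly orthogonal at distant points. Hence
$$\bar u_g(t)^2+\bar u_g(t')^2\le1+o(1)\qquad\text{for }|t-t'|\ge h/2 .\tag{7}$$

Two standard jointly normal variables with correlation $\varrho$ satisfy $\mathbb P(X^2+X'^2\ge v)\le e^{-v/(2+2|\varrho|)}$. Let $H$ now be the union of the sets in Lemma 2(ii) over the chosen filters. Since $|H|=N^{o(1)}$ and $M=N^{1+o(1)}$, union bounds give, uniformly in bounded $x$,
$$\begin{aligned}\mathbb P\{\exists t\in\Gamma'\cap H:\ \bar X(t_\theta)^2+\bar X(t)^2\ge x\}&\le N^{-x+o(1)},\\ \mathbb P\{\exists t\in\Gamma':\ \bar X(t_\theta)^2+(\bar X(t)^2-1)_+\ge x\}&\le N^{-x+o(1)}.\end{aligned}\tag{8}$$
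For the second line, note that the event forces either $\bar X(t_\theta)^2\ge x$ or $\bar X(t_\theta)^2+\bar X(t)^2\ge x+1$ for some $t\in\Gamma'$.

We turn to $V$. Write $V(t)=a\varrho_0(t-\theta)+Z(t)$, where
$$\varrho_0(t)=\sum_{k>n}k^{-2\beta}\cos2\pi kt\Big/\sum_{k>n}k^{-2\beta}$$
and $Z$ contains both the nuisance and the noise. Put
$$\upsilon=\varepsilon n^{\beta-1/2}\asymp\varphi\Lambda^{-q/2},\qquad \varkappa=|a|/\upsilon .$$
For $x\le1$, let $\Omega(x)$ equal $x$, $x\sqrt{1-\ln x}$ or $x^{\beta-1/2}$ according as $\beta>3/2$, $\beta=3/2$ or $\beta<3/2$. Let $\Omega(x)=1$ for $x>1$. With $\eta_0=\min(\beta-1/2,1/2)$,
$$\delta\,\Omega(x)\le\Omega(\delta x)\le\delta^{\eta_0}\Omega(x),\qquad 0<\delta,x\le1.\tag{9}$$
For $|a|\ge a_*$ define $r$ by $\Omega(nr)=1/\varkappa$. Then $r\asymp r(a)$ and $\varkappa^{-1/\eta_0}\le nr\le\varkappa^{-1}$.

**Lemma 3.** *(i) $1-\varrho_0(t)\asymp\Omega(n|t|)^2$, $\ 1+\varrho_0(t)\ge c$, and $|\varrho_0(t)|\le C/(n|t|)$.*

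*(ii) For every $t_0$, every $v>0$ and every $x\in(0,1]$,*
$$\mathbb P\Big\{\sup_{|t-t_0|\le1/n}|Z(t)|>v\upsilon\Big\}+\mathbb P\Big\{\sup_{|t-t_0|\le x/n}|Z(t)-Z(t_0)|>v\upsilon\,\Omega(x)\Big\}\le Ce^{-cv^2}.$$

*(iii) For $|a|\ge a_*$, the variable $\zeta=\sup\{|t-\theta|:\ |t-\theta|\le2h,\ |V(t)|\ge|V(\theta)|\}$ satisfies $\mathbb E\zeta^2\le Cr^2$.*

The proof is in the Appendix.

**Proposition 1.** *Under (A) there are constants $C_1,C_0$ such that, for all $|a|\ge a_*$, the refinement of any pilot satisfies*
$$\mathbb E|\hat\theta-\theta|^2\le Cr^2+\mathbb P\{|\tilde\theta-\theta|>h\}\,\mathbf 1\{|a|<C_0a_*\}.$$

*Proof.* If $|\hat t-\theta|\le h$, then $|\hat\theta-\theta|\le\zeta$. By Lemma 3(iii), it suffices to bound $\mathbb P\{|\hat t-\theta|>h\}$.

Apply (5) to $T_*$. Choose $c_1>0$ with $|\varrho_1(t)|\le1-5c_1$ for $|t|\ge h$. Put $x=|a|A$ and $\bar x=\max(x,C_1\tau)$, and let $\mathcal B=\{b+\max_\Gamma|X|\le c_1\bar x\}$. For large $C_1$,
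$$\mathbb P(\mathcal B^c)\le2Me^{-c_1^2\bar x^2/8}\le N^{-3}e^{-c_1^2\bar x^2/16}\le Cr^2,$$
where the last step uses $\varkappa\le C\bar x$.

Suppose that $\mathcal B$ holds and $\max_\Gamma|T_*|\ge C_1\tau$. Then $\bar x\le2x$. Consequently $|T_*(t_\theta)|\ge(1-2c_1-o(1))x$, whereas $|T_*(t)|\le(1-3c_1)x$ for $|t-\theta|>h$. So $|\hat t-\theta|\le h$.

Finally, choose $C_0$ so that $|a|\ge C_0a_*$ implies $x\ge2C_1\tau$. For such $a$ we have $|T_*(t_\theta)|\ge C_1\tau$ on $\mathcal B$, and the pilot is not used. ∎

The lower bounds in Theorems 1 and 2 use the truncated second moment method (see Ingster and Suslina 2003). Let $0<a\le Ca_*$, take the filter tuned to $(\max(a,a_*/2),1)$, and put $\mu'=a\|p\|$. Thus $\mu'=\mu(a)$ if $a\ge a_*/2$, and $\mu'\le\tau/2$ otherwise. The parameters $\theta=t$ and $g=-a(1-p)e(t)\in G_s(1)$ give the mean $\mu'\psi(t)$ and the likelihood ratio
$$\mathcal L_t=\exp\big(\mu'T(t)-\mu'^2/2\big).\tag{10}$$
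Let $\tau_-=\tau-\Lambda^{-1/4}$ and $\tilde{\mathcal L}_t=\mathcal L_t\mathbf 1\{T(t)\le\tau_-\}$. Put $\Pi=\mathbb E_0\tilde{\mathcal L}_t=\Phi(\tau_--\mu')$.

**Lemma 4.** *$\operatorname{Var}_0\big(M^{-1}\sum_{t\in I}\tilde{\mathcal L}_t\big)\to0$, uniformly in such $a$ and in $I\subset\Gamma$.*

*Proof.* Let $\varrho=\varrho_2(t-t')$. A change of measure gives
$$\mathbb E_0\tilde{\mathcal L}_t\tilde{\mathcal L}_{t'}=e^{\mu'^2\varrho}\,\mathbb P_0\big\{\max(T(t),T(t'))\le\tau_--\mu'(1+\varrho)\big\}.$$
For $|\varrho|\le\Lambda^{-2}$ this equals $\Pi^2+o(1)$ uniformly, because $\mu'^2\le C\Lambda$. By Lemma 2(ii), the remaining pairs form a fraction at most $\Lambda^C/N$ of $\Gamma^2$. For these pairs use $\tilde{\mathcal L}_{t'}\le e^{\tau_-^2/2}\le Ne^{-\Lambda^{1/4}}$ and $\mathbb E_0\tilde{\mathcal L}_t\le1$. ∎

### 4.2 Proof of Theorem 1

**Step 1 (overestimation).** We show that $\mathbb E(\widehat V-|a|)_+^2=o(\varphi^2)$ uniformly. Let $\zeta_2=\sup_t|Z(t)|$. Lemma 3(ii) gives $(\mathbb E\zeta_2^4)^{1/4}\le C\upsilon\sqrt\Lambda$.

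Suppose first that $|a|\le\Lambda\varphi$. Take the set $H$ associated with $T_*$, and let $\zeta_1$ be the supremum of $|Z|$ over the arcs of length $1/M$ centred on $H$. Since $|H|\le\Lambda^C$, we have $\mathbb E\zeta_1^2\le C\upsilon^2\ln\Lambda=o(\varphi^2)$. Let $\mathcal D$ be the event that a grid point outside $H$ is selected in $\widehat{\mathcal C}$. Then
$$\mathbb P(\mathcal D)\le2M\,\Phi(-\tau-\Lambda^{-1/4}+\Lambda^{-1})\le\Lambda^Ce^{-\Lambda^{1/4}}.$$
The claim follows from $(\widehat V-|a|)_+\le\zeta_1+\zeta_2\mathbf 1_{\mathcal D}$.

If $|a|>\Lambda\varphi$, Lemma 3(i) gives
$$(\widehat V-|a|)_+\le\sup_{|t-\theta|\le1/n}|Z(t)|+(\zeta_2-c\Lambda\varphi)_+ .$$
The last term is at most $\zeta_2^2/(c\Lambda\varphi)$, so both terms have $L_2$ norm $o(\varphi)$.

**Step 2 (underestimation).** By (5) and Lemma 2(i),
$$\mathbb P\{\theta\notin\widehat{\mathcal C}\}\le\Phi\big(\tau+\Lambda^{-1/4}-|a|A(1-C\Lambda^{-6})+b\big),\qquad\text{where }a_*A-b=\tau.\tag{11}$$
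Fix $\eta\in(0,1/2)$. If $|a|\le(1+\eta)a_*$, then
$$|\hat a-|a||\le(\tfrac12+\eta)a_*+(\widehat V-|a|)_+ .$$
If $|a|=xa_*$ with $x>1+\eta$, then
$$|\hat a-|a||\le(\widehat V-|a|)_++|Z(\theta)|+|a|\mathbf 1\{\theta\notin\widehat{\mathcal C}\}.$$
In this case the bound (11) is at most $\Phi(-c_\eta x\tau)$, so the right side has $L_2$ norm $o(\varphi)$ uniformly in $x$. Letting $\eta\downarrow0$ proves the upper bound.

**Step 3 (lower bound).** Let $a=(1-\eta)a_*$. Then $\mu'\le(1-\eta)\tau$, so $\Pi\to1$. By Lemma 4 and $\mathbb E_0(\mathcal L_t-\tilde{\mathcal L}_t)=1-\Pi$, the mixture ratio $\bar{\mathcal L}=M^{-1}\sum_\Gamma\mathcal L_t$ tends to $1$ in $L_1(\mathbb P_0)$. Hence every estimator $\check a$ has maximal squared risk at least
$$\tfrac12\,\mathbb E_0\big[\check a^2+\bar{\mathcal L}(\check a-a)^2\big]\ge\tfrac14a^2\,\mathbb E_0\min(1,\bar{\mathcal L})=\tfrac14a^2(1-o(1)).$$
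Let $\eta\downarrow0$. ∎

### 4.3 Proof of Theorem 2

**Step 1 (lower bound).** By symmetry let $a>0$. For $a>2a_*$ there is nothing to prove, since $\mu(a)\ge2\tau$. Otherwise use the uniform prior on the family (10) with $t\in\Gamma$. Split the circle into $J$ equal arcs $I$. The Bayes risk of any estimator is at least
$$\mathbb E_0\sum_I\inf_{t\in I}|\hat\theta-t|^2\cdot M^{-1}\sum_{t\in I\cap\Gamma}\tilde{\mathcal L}_t\ \ge\ \Pi\Big(\frac1{12}-\frac CJ\Big)-o(1).$$
Here we used Lemma 4 and the identity $\int_0^1|u-t|^2dt=1/12$, valid for every $u$. Since $\Pi\ge\Phi(\tau-\mu(a))-o(1)$, it remains to let $J\to\infty$.

**Step 2 (reduction of the upper bound).** Outside an event of probability $o(1)$, the inequality $\widehat V\ge a_*/2$ implies $|\varrho_0(\hat\theta_0-\theta)|\ge c/\Lambda$. For $|a|\le\Lambda\varphi$ this follows from the bounds on $\zeta_1$ and $\mathcal D$ in Section 4.2. For larger $|a|$ it holds because, with probability tending to one, $\theta\in\widehat{\mathcal C}$ and $\zeta_2\le|a|/4$. Lemma 3(i) then gives $|\hat\theta_0-\theta|\le C\Lambda/n$. Therefore
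$$\mathbb E|\hat\theta_0-\theta|^2\le\tfrac1{12}\mathbb P\{\widehat V<a_*/2\}+o(1).$$
This suffices when $\mu(a)-\tau\to-\infty$. For $|a|\ge3a_*/4$, the probability on the right is at most $\mathbb P\{\theta\notin\widehat{\mathcal C}\}+o(1)$. The bound (11) decreases in $|a|$. So it remains to show that this bound is at most $\Phi(\tau-\mu(a))+o(1)$ when $\mu(a)-\tau$ stays bounded.

**Step 3 (the critical window).** Let $a>0$ with $\mu(a)-\tau$ bounded. Monotonicity of $\mu(a)/a$ gives $a/a_*=1+O(1/\tau)$. Let $\lambda(a)$ and $A(a)$ refer to the filter tuned to $(a,1)$.

The derivative of $\ln\sum k^{2s}(1-p_k)^2$ with respect to $\ln\lambda$ is $-2\sum w_k^{(3)}p_k\le-c$. Hence $\lambda(a)/\lambda(a_*)\to1$. All $p_k$ then change by a uniform factor $1+o(1)$, and so $A(a)/A(a_*)\to1$. By Lemma 1(i),
$$\mu(a)-\tau\le(a-a_*)A(a)=(a-a_*)A(a_*)+o(1).$$
The argument of $\Phi$ in (11) equals $-(a-a_*)A(a_*)+o(1)$, which completes the proof. ∎

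### 4.4 Proof of Theorem 3

The upper bound is Proposition 1. For the lower bound we use the two-point construction of GJTZ (Section 4.7). Compare $\theta=0$, $g=0$ with
$$\theta=t=c_2r,\qquad g_k=a(1-e^{2\pi ikt})\mathbf 1\{k\le n\}.$$
For small $c_2$,
$$\|g\|_s\le C|a|\,t\,n^{s+3/2}\le Cc_2\,\upsilon\, n^{s+1/2}\le1 .$$
By Lemma 3(i), the distance $D$ between the two means satisfies $D\le C\varkappa\,\Omega(nr)=C$. Every test has average error probability at least $\Phi(-D/2)\ge c$. Hence $R_\theta^*(a)\ge cr$. ∎

### 4.5 Proof of Theorem 4

**Step 1 (the pilot).** Let $a_0\le a\le C_0a_*$; negative $a$ is symmetric. Lemma 1(i) gives
$$a_0A_1-b_1\ge a_0A_2-b_2,\qquad a_0A_2-\sqrt2b_2\ge a_0A_1-\sqrt2b_1 .$$
Adding these inequalities yields $b_1\ge b_2$. Also $m_j=a_0A_j-b_j$ and $1+u_{g,j}\ge0$. Thus, for $j=1,2$,
$$T_j(t_\theta)-m_j\ge b_2\big(1-\bar u_g(t_\theta)\big)-\tau\bar X(t_\theta)-o(\tau).$$
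If $|\tilde\theta-\theta|>h$, there are therefore $t\in\Gamma'$ and $\varsigma=\pm1$ such that
$$\varsigma T_i(t)-m_i\ge b_2\big(1-\bar u_g(t_\theta)\big)-\tau\bar X(t_\theta)-o(\tau)\qquad\text{for both }i=1,2.\tag{12}$$

If $t\notin H$, take $i=1$. Here $\mathbb ET_1(t)=o(1)$ and $m_1=d(a_0,1)\sim\tau\sqrt{z_0}$. So $\bar X(t_\theta)+\bar X(t)\ge\sqrt{z_0}-o(1)$, and (3) gives
$$\bar X(t_\theta)^2+(\bar X(t)^2-1)_+\ge E_0(z_0)-o(1).$$

If $t\in H$, take $i=2$. By (5), (7) and Lemma 2(iii),
$$\tau\big(\bar X(t_\theta)+\bar X(t)\big)\ge a_0A_2-b_2\big(\bar u_g(t_\theta)+\bar u_g(t)\big)-o(\tau)\ge a_0A_2-\sqrt2b_2-o(\tau).$$
Now $a_0A_2-\sqrt2b_2=d(a_0,\sqrt2)\sim\tau2^{-\gamma/2}\sqrt{z_0}$. Hence
$$\bar X(t_\theta)^2+\bar X(t)^2\ge2^{-\gamma-1}z_0-o(1).$$

By (8), $\mathbb P\{|\tilde\theta-\theta|>h\}\le N^{-E(z_0)+o(1)}$. Recall that $r\le1/n$ always, and $r=N^{-1+o(1)}$ for $|a|\le C_0a_*$. Proposition 1 now gives both upper bounds, and Theorem 3 gives the lower bound in (ii). Steps 2 and 3 prove the lower bound in (i).

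**Step 2 (an imitated jump).** Let $a_1,a_2$ be fixed positive multiples of $a_*$, and let $\bar a^2=(a_1^2+a_2^2)/2$. Take the filter tuned to $(\bar a,\ell)$ with $\ell<\sqrt2$. Put
$$\Delta=a_1e(0)-a_2e(1/2),\qquad g=-\tfrac12(1-p)\Delta .$$
By Lemma 2(iii), $\|g\|_s^2\to\ell^2/2<1$. So $a_1e(0)+g$ and $a_2e(1/2)-g$ are both means in the model. Their difference is $p\Delta$, and $\|p\Delta\|^2\sim2d(\bar a,\ell)^2$.

Let $\ell\uparrow\sqrt2$ slowly. We obtain two hypotheses, with change-points $0$ and $1/2$, whose means are at distance
$$D=2\tau\Big(\sqrt{2^{-\gamma-1}z(\bar a)}+o(1)\Big).\tag{13}$$
With $a_1=a_2=a_0$ this gives
$$R_\theta^*(a_0)^2\ge\Phi(-D/2)/16=N^{-2^{-\gamma-1}z_0+o(1)}.$$

**Step 3 (noise peaks).** Let $I_0$ consist of the multiples of $h$ in $[0,1/4]$, and let $I_1=I_0+1/2$. Each set has $N^{1+o(1)}$ points. Let $\bar{\mathcal L}_i$ be the average over $I_i$ of the ratios (10) with $a=a_0$. The two sets are at distance at least $1/4$, so
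$$R_\theta^*(a_0)^2\ge c\,\mathbb E_0\min(\bar{\mathcal L}_0,\bar{\mathcal L}_1).$$

Put $v=\max(1,\sqrt{z_0}/2)$. Let $S$ count the pairs $(t,t')\in I_0\times I_1$ with $T(t),T(t')\ge v\tau$. By Lemma 2(iii), any $k\le4$ of these variables have a covariance matrix tending to the identity. Under $\mathbb P_0$ they all exceed $v\tau$ with probability $N^{-kv^2+o(1)}$. Since $v\ge1$,
$$\mathbb E_0S=N^{2(1-v^2)+o(1)},\qquad \mathbb E_0S^2\le\sum_{k=2}^4N^{k(1-v^2)+o(1)}=N^{2(1-v^2)+o(1)}.$$
Hence $\mathbb P_0(S>0)\ge(\mathbb E_0S)^2/\mathbb E_0S^2\ge N^{2(1-v^2)+o(1)}$.

On $\{S>0\}$, both averages $\bar{\mathcal L}_i$ are at least $N^{-1+2v\sqrt{z_0}-z_0+o(1)}$. Multiplying the two bounds,
$$R_\theta^*(a_0)^2\ge N^{-(\sqrt{z_0}-v)^2-(v^2-1)+o(1)}=N^{-E_0(z_0)+o(1)}.\qquad∎$$

### 4.6 Proof of Theorem 5

The condition $\beta\le s+1$ is the same as $\gamma\le1$. Part (i) rests on the following lemma, proved in the Appendix. We set $0^{-\gamma}=\infty$.

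**Lemma 5.** *Let $\gamma\le1$ and $\alpha,\alpha'\in[1,\infty)$. There are no $x,\omega,Y,u,v,x',\omega',Y',u',v'\in[0,\infty]$ that satisfy*
$$\begin{gathered}u^2+v^2\le1,\qquad x+Y\ge\alpha u^{-\gamma},\qquad x+\omega'\ge\alpha(u+v')^{-\gamma},\\ x^2+\min\{\omega^2,(Y'^2-1)_+\}<E(\alpha^2),\end{gathered}\tag{14}$$
*together with the same system with primed and unprimed letters exchanged.*

**Step 1 (construction).** Fix $\eta,\delta\in(0,1)$. Take the filters tuned to $(xa_*,\ell)$, where $(x,\ell)$ runs over a fine finite net of $[1,C_0]\times[\delta,3]$. By Lemma 1, the net can be chosen so that, for small $\varepsilon$,
$$\max_j(|a|A_j-\ell b_j)\ge\tau\big(\sqrt{z(a)}\,\ell^{-\gamma}-\delta\big),\qquad a_*\le|a|\le C_0a_*,\quad\delta\le\ell\le3 .$$
Define the seminorm $[f]_t=\max_j|\langle f,\psi_j(t)\rangle|/\tau$. For such $a$ and all $g,g'\in G_s(1)$, it follows that
$$[ae(t)+g-g']_t\ge\sqrt{z(a)}\,\big(\bar u_g(t)+\bar u_{g'}(t)+\delta\big)^{-\gamma}-\delta.\tag{15}$$

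Consider triples $(a,t,g)$ with $a_*\le|a|\le C_0a_*$, $t\in\Gamma$ and $g\in G_s(1)$. Call a triple *admissible* if its residual $\rho=y-ae(t)-g$ satisfies
$$[\rho]_t^2+\min\big\{[\rho]_{t'}^2,\ ([y]_{t'}^2-1)_+\big\}\le E(z(a))-\eta$$
for every $t'\in\Gamma$ with $|t'-t|\ge h/2$. Let $\tilde\theta$ be the first grid point that occurs in an admissible triple, or $0$ if there is none. By compactness, occurrence is a closed condition on finitely many contrast values. So $\tilde\theta$ is measurable.

**Step 2 (the true triple).** By Lemma 2(i), the residual of $(a,t_\theta,g)$ satisfies $[\rho]_t=\bar X(t)+o(1)$ for all $t$. For $t'\notin H$ we also have $[y]_{t'}=\bar X(t')+o(1)$. Use the first term of the minimum for $t'\in H$ and the second for $t'\notin H$. By (8), this triple fails to be admissible with probability at most $N^{-E(z(a))+\eta+o(1)}$.

**Step 3 (uniqueness).** We claim that, for some $\delta=\delta(\eta)$ and all small $\varepsilon$, any two admissible triples $(a,t,g)$ and $(a',t',g')$ have $|t-t'|<h/2$.

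Suppose not. Take counterexamples with $\delta\to0$, and with $\varepsilon\to0$ so fast that all $o(1)$ terms are at most $\delta$. Put
$$\alpha=\sqrt{z(a)},\quad x=[\rho]_t,\quad\omega=[\rho]_{t'},\quad Y=[y]_t,\quad u=\bar u_g(t),\quad v=\bar u_g(t'),$$
and define the primed quantities symmetrically. Apply (15) to
$$y-\rho=ae(t)+g\qquad\text{and}\qquad\rho'-\rho=ae(t)+g-g'-a'e(t').$$
Here $[a'e(t')]_t=o(1)$ by Lemma 2(iii). Together with (7) and admissibility, this shows that every subsequential limit solves (14) and its primed version. That contradicts Lemma 5.

Steps 2 and 3 give
$$\mathbb P\{|\tilde\theta-\theta|>h\}\le N^{-E(z(a))+\eta+o(1)},$$
uniformly in $a_*\le|a|\le C_0a_*$. Let $\eta\to0$ sufficiently slowly and apply Proposition 1. Since $E$ is increasing, this proves (i).

**Step 4 (impossibility).** Let $\gamma>1$. Then $z_{**}>8$, so $E(z)=2^{-\gamma-1}z$ near $z_{**}$. Fix $z_1<z_2<z_{**}$ in that neighbourhood, with corresponding amplitudes $a_1,a_2$.

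Suppose an estimator attains both exponents. Rounding it to the nearer of $0$ and $1/2$ gives a test between the hypotheses in (13), with error probabilities $\pi_i\le N^{-E(z_i)+o(1)}$. The Neyman–Pearson lemma requires
$$D\ge-\Phi^{-1}(\pi_1)-\Phi^{-1}(\pi_2)\ge\tau\big(\sqrt{E(z_1)}+\sqrt{E(z_2)}-o(1)\big).$$
By (13), this means $2\sqrt{z(\bar a)}\ge\sqrt{z_1}+\sqrt{z_2}$. But $\sqrt{z(a)}=(a^2/a_*^2)^{(1+\gamma)/2}$ is strictly convex in $a^2$, which is a contradiction. ∎

## Appendix

**Proof of Lemma 3.** Write $S_n=\sum_{k>n}k^{-2\beta}\asymp n^{1-2\beta}$.

(i) The upper bound on $1-\varrho_0$ follows from $1-\cos2\pi kt\le C\min(1,k^2t^2)$. For the lower bound, the terms with $n<k\le1/(2|t|)$ contribute at least $ct^2\sum k^{2-2\beta}$ to $S_n(1-\varrho_0(t))$. With $J=\max(n,\lceil1/|t|\rceil)$, we have $\sum_{J<k\le2J}(1-\cos2\pi kt)\ge J/2$, so this block contributes at least $cJ^{1-2\beta}$. Together these give $cS_n\Omega(n|t|)^2$.

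The second claim follows by pairing $k$ with $2k$ and using $2+\cos x+\cos2x\ge7/8$. The third follows by Abel summation.

(ii) By the Cauchy–Schwarz inequality and $n^{-\beta-s}\le\varepsilon$,
$$|\mathbb EZ(t)-\mathbb EZ(t')|\le\varepsilon S_n^{-1/2}\sqrt{2-2\varrho_0(t-t')}\le C\upsilon\,\Omega(n|t-t'|).$$
By (A), the standard deviation of $Z(t)-Z(t')$ is also at most $C\upsilon\,\Omega(n|t-t'|)$. In the same way, the mean and standard deviation of $Z(t)$ are $O(\upsilon)$.

We use two standard facts about a continuous centred Gaussian process $W$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Proposition A.2.1).

- $\mathbb E\sup|W(t)-W(t_0)|\le C\int_0^\infty\sqrt{\ln\mathcal N(\delta)}\,d\delta$, where $\mathcal N$ is the covering number in the $L_2$ metric.
- $\sup|W|$ exceeds its mean by $v$ times the maximal standard deviation with probability at most $2e^{-v^2/2}$.

By (9), the arc $|t-t_0|\le x/n$ is covered by $C\delta^{-1/\eta_0}$ balls of radius $C\delta\upsilon\,\Omega(x)$, for each $\delta\le1$. The entropy integral is thus $O(\upsilon\,\Omega(x))$, and (ii) follows.

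(iii) Let $a>0$, and let $\mathcal F=\{\sup_{|t-\theta|\le2h}|Z(t)|\le c_3a\}$ with $c_3$ small. Since $\varkappa\ge c\Lambda^{q/2}$, we have $nh\le\varkappa^C$. By (ii),
$$\mathbb E\zeta^2\mathbf 1_{\mathcal F^c}\le Ch^2\cdot nh\,e^{-c\varkappa^2}\le Cn^{-2}\varkappa^Ce^{-c\varkappa^2}\le Cr^2 .$$
On $\mathcal F$, part (i) shows that $|V(t)|\ge|V(\theta)|$ forces $|t-\theta|\le1/n$ and $V(t)>0$. It therefore forces
$$Z(t)-Z(\theta)\ge ca\,\Omega(n|t-\theta|)^2.$$

Suppose this happens with $2^{j-1}r<|t-\theta|\le2^jr$, where $j\ge1$. Put $x_j=\min(2^jnr,1)$. By (9), the increment is at least
$$ca\,\Omega(x_j)^2\ge c\,2^{j\eta_0}\upsilon\,\Omega(x_j).$$
By (ii), this has probability at most $C\exp(-c4^{j\eta_0})$. Hence
$$\mathbb E\zeta^2\mathbf 1_{\mathcal F}\le r^2+Cr^2\sum_{j\ge1}4^j\exp(-c4^{j\eta_0})\le Cr^2.\qquad∎$$

**Proof of Lemma 5.** Up to symmetry there are three cases, according to which terms attain the two minima.

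*Case 1: both minima are attained by the terms in $Y,Y'$.* We may assume $Y'\ge Y$. Then $x+Y'\ge\alpha$, and (3) gives $x^2+(Y'^2-1)_+\ge E_0(\alpha^2)$. This contradicts (14).

*Case 2: both minima are attained by the terms in $\omega,\omega'$.* Put $B=(u+v')^2$ and $B'=(u'+v)^2$. Then $B+B'\le4$, so concavity gives $B^\gamma+B'^\gamma\le2^{1+\gamma}$. By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{x^2+\omega^2}+\sqrt{x'^2+\omega'^2}\ge\big(\alpha^2B^{-\gamma}+\alpha'^2B'^{-\gamma}\big)^{1/2}\ge2^{-(1+\gamma)/2}(\alpha+\alpha').$$
The right side is at least $\sqrt{E(\alpha^2)}+\sqrt{E(\alpha'^2)}$, which contradicts (14).

*Case 3: $x^2+\omega^2<E(\alpha^2)$ and $x'^2+(Y^2-1)_+<E(\alpha'^2)$.* Here $x<\alpha$ and $Y<\infty$, so $u>0$ and $v<1$. Put $U=(1-v^2)^{-\gamma/2}\ge1$. Then $Y\ge\alpha U-x$.

By (3), $x^2+\omega^2<x^2+((\alpha-x)^2-1)_+$. Thus $1+\omega^2<(\alpha-x)^2$, and
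$$Y^2-1\ge\omega^2+(\alpha U-x)^2-(\alpha-x)^2\ge\omega^2+(U^2-1)\,\alpha(\alpha-x).$$
Since $x^2+\omega^2\le2^{-\gamma-1}\alpha^2$, we also have
$$\alpha(\alpha-x)\ge\tfrac34\alpha^2-x^2\ge\tfrac32\,2^\gamma\omega^2 .$$
Set $\kappa=\tfrac32\,2^\gamma(U^2-1)$. Using $x'+\omega\ge\alpha'(1+v)^{-\gamma}$, we obtain
$$2^{-\gamma-1}\alpha'^2>x'^2+(1+\kappa)\omega^2\ge\frac{1+\kappa}{2+\kappa}(x'+\omega)^2\ge\frac{1+\kappa}{2+\kappa}\,\alpha'^2(1+v)^{-2\gamma}.$$
With $W=((1+v)^2/2)^\gamma\le2^\gamma$, this reads
$$W>2-\frac2{2+\kappa},\qquad\text{or equivalently}\qquad\kappa(2-W)<2(W-1).\tag{16}$$

Suppose $2^\gamma\ge4/3$. Then $\kappa\ge2(U^2-1)$. By (16) and concavity,
$$W>2-(1-v^2)^\gamma\ge(1+v^2)^\gamma\ge W,$$
which is impossible.

Suppose $2^\gamma<4/3$. Then $2^\gamma(2-W)\ge2^\gamma(2-2^\gamma)\ge8/9$. Moreover,
$$(1-v)(1+v)^4\le\tfrac25\big(\tfrac85\big)^4<2^{3/2},$$
which gives $U^2\ge W^{3/2}\ge1+\frac32(W-1)$. Hence
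$$\kappa(2-W)\ge\tfrac43(U^2-1)\ge2(W-1),$$
contradicting (16). ∎

## References

- DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.
- GALLAGER, R. G. (1968). *Information Theory and Reliable Communication*. Wiley, New York.
- GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* **9**, 1645–1712.
- GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. B. and ZEEVI, A. (2008a). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 787–818.
- GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. B. and ZEEVI, A. (2008b). Change-point estimation from indirect observations. 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 819–836.
- GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.
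- INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.
- KOROSTELEV, A. P. (1987). Minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32**, 727–730.
- KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.
- LEPSKI, O. V. and TSYBAKOV, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117**, 17–48.
- MERHAV, N. (2011). Threshold effects in parameter estimation as phase transitions in statistical mechanics. *IEEE Trans. Inform. Theory* **57**; arXiv:1005.3620.
- NEUMANN, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503–521.
- VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
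- WOZENCRAFT, J. M. and JACOBS, I. M. (1965). *Principles of Communication Engineering*. Wiley, New York.
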